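\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\title{The exact Cram\'er-Rao limit for the registration of positive point sources and sharp lattice transference\\ in dimensions 8 and 24}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

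\begin{abstract}
Sparse super resolution is well-conditioned above the Rayleigh limit. The standard examples of ill-conditioning are lattices, which can be shifted without changing their low frequencies. Except in one dimension, the two bounds do not meet. We consider the problem behind these examples, namely estimating the shift of a known pattern of positive point sources from its frequencies in a ball, and find its exact transition point in dimensions $8$ and $24$. The Cram\'er-Rao bound is uniformly controlled if the product of bandlimit and separation exceeds $2$ or $4$ respectively, and the Fisher information can vanish below these values. The Rayleigh constants are $2.42$ and $5.32$. The proof rests on a matrix-valued eigenfunction of the Fourier transform built from modular forms. It also gives the optimal constant in the transference theorem of Mahler and Banaszczyk in these two dimensions: the successive minima of every lattice satisfy $\lambda_j(\Gamma)\lambda_{d+1-j}(\Gamma^*)\le 2$ or $4$ for all $j$, with equality only for lattices similar to $E_8$ or the Leech lattice.
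\end{abstract}

\section{Introduction}

In sparse super resolution (SR), a measure
\begin{align*}
 \mu=\sum_{t\in Y}\alpha_t\delta_t
\end{align*}
on the $d$-dimensional torus has to be inferred from noisy values of its Fourier coefficients in a ball of radius $n$. The difficulty is governed by the product of $n$ and the separation $q$ of the nodes. The critical value of this product is known for $d=1$, see \cite{Moitra,Ho}. Chen and Moitra \cite{CM} name its determination in the plane as their main open question.

Ferreira Da Costa and Mitra \cite{DM} proposed to measure the condition of SR by the \textit{Cram\'er-Rao} (CR) lower bound. Hockmann \cite{Ho} proved that SR is well-conditioned in this sense above the \textit{Rayleigh limit} $nq=j_{d/2,1}/\pi$. His tool is a radial minorant, and we refer to \cite{GDL} for recent work with such functions. In the opposite direction, the univariate bound $1$ comes from equispaced nodes and the bivariate bound $\sqrt{4/3}$ of \cite{CM} from two interlaced hexagonal lattices. Both rely on the fact that a lattice can be moved as a whole without any effect on its low frequencies.

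Estimating such a common shift is the \textit{registration} problem, cf.\ \cite{RM}. Its Fisher information matrix is a compression of the one of SR. We ask up to which separation it can degenerate if all node sets and all positive weights are allowed. To our knowledge, the answer has not been known in any dimension $d\ge2$.

\subsection{Contributions and outline of the paper}

Theorem~\ref{thm:main} shows that the transition point for registration with positive weights is exactly $nq=2$ for $d=8$ and $nq=4$ for $d=24$. The underlying estimate, Proposition~\ref{prop:lower}, also covers slowly varying deformations of the pattern. Theorem~\ref{thm:span} identifies the $E_8$ lattice and the Leech lattice as the only extremal patterns. For a single source on an arbitrary flat torus it yields the sharp transference theorem for all successive minima in these two dimensions, see Corollary~\ref{cor:transference}.

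We do not determine the transition point for the full SR problem with all weights and nodes unknown, and we do not settle the planar case. For the full problem in dimensions $8$ and $24$, our results give the lower bounds $2$ and $4$. They also show that infinitesimal shifts or slowly varying deformations of positive patterns cannot give larger ones.

The closest earlier work concerns the scalar functions of Viazovska \cite{Via} and of Cohn, Kumar, Miller, Radchenko and Viazovska \cite{CKMRV}. They solve a sign uncertainty problem in dimensions $8$ and $24$, see \cite{CG}, and Cohen, Cohn and Viazovska \cite{CCV} recently applied them to point processes with a spectral gap. In our setting, they bound the trace of the Fisher information matrix from below. To bound its smallest eigenvalue, we add a traceless part made from a Fourier eigenfunction in dimension $d+4$. For $d=8$, this is the twelve-dimensional function of Cohn and Gon\c{c}alves \cite{CG}. The new ingredients are this combination and the fact that its eigenvalue on $x^\perp$ is nonnegative at every point $x$.

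Subsections~\ref{sub:CR} and~\ref{sub:trans} contain the statements. In Subsection~\ref{sub:adm} we derive them from the existence of an admissible matrix-valued function, which is constructed in Subsection~\ref{sub:proof}. No computer calculation is needed.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $I$ for the identity matrix, and $A\succeq B$ if $A-B$ is positive semidefinite. The Fourier transform $\hat f(\xi)=\int f(x)\e^{-2\pi\ii x\cdot\xi}\diff x$ acts entrywise on matrices. For a finite nonempty set $Y\subset\T^d=\R^d/\Z^d$, the separation $\sep Y$ is the smallest distance between distinct points of $Y+\Z^d$. The first positive zero of the Bessel function $J_\nu$ is $j_{\nu,1}$.

All lattices have full rank. The dual of a lattice $\Gamma$ is $\Gamma^*$. The successive minimum $\lambda_j(\Gamma)$ is the smallest $R$ such that $\Gamma$ contains $j$ linearly independent vectors of length at most $R$. A lattice is \textit{even} if all its squared lengths lie in $2\Z$. Let $\Lambda_8$ be the $E_8$ lattice, let $\Lambda_{24}$ be the Leech lattice, and put
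\begin{align*}
 \gamma_8:=2,\qquad \gamma_{24}:=4.
\end{align*}
Up to isometry, $\Lambda_d$ is the only even self-dual lattice in $\R^d$ with $\lambda_1^2\ge\gamma_d$, and all its successive minima equal $\sqrt{\gamma_d}$, see \cite{CS}.

\section{Main results}

\subsection{Cram\'er-Rao lower bound}\label{sub:CR}

As in \cite{DM,Ho}, we observe
\begin{align*}
 \hat\mu(k)=\sum_{t\in Y}\alpha_t\e^{-2\pi\ii k\cdot t},\qquad k\in\mathcal I:=\{k\in\Z^d:\|k\|\le n\},
\end{align*}
with additive noise of law $\mathcal{CN}(0,\delta^2I)$. Throughout the paper, the weights $\alpha_t$ are positive, as they are in incoherent imaging.

Suppose that the mean of the data depends on a real parameter vector and has Jacobian $G$. Then the \textit{Fisher information matrix} is $2\delta^{-2}\operatorname{Re}(G^*G)$, and its inverse bounds the covariance of every unbiased estimator from below, see \cite[Ch.\,15]{Kay}. If each node $t$ is displaced in a direction $v_t\in\R^d$, the quadratic form of this matrix takes the value
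\begin{align}\label{eq:Q}
 Q_\mu(v)=\frac{8\pi^2}{\delta^2}\sum_{k\in\mathcal I}\Big|\sum_{t\in Y}\alpha_t\,(k\cdot v_t)\,\e^{-2\pi\ii k\cdot t}\Big|^2.
\end{align}
In the registration problem, all $v_t$ coincide. Its Fisher information matrix is therefore\footnote{An unknown overall brightness does not change the CR bound for the shift, since the mixed entries of the Fisher information matrix vanish.}
\begin{align*}
 J(\mu)=\frac{8\pi^2}{\delta^2}\sum_{k\in\mathcal I}|\hat\mu(k)|^2\,kk^\top\in\R^{d\times d}.
\end{align*}
A single source carries information of order $\delta^{-2}n^{d+2}\alpha_t^2$. We require that the pattern retains a fixed fraction of the sum of these contributions.

\begin{definition}[Condition of registration, cf.\ {\cite[Def.\,2.3]{Ho}}]\label{def:cond}
Registration is \textit{well-conditioned} for $\tilde q>0$ if there is a constant $c>0$ such that
\begin{align*}
 J(\mu)\succeq c\,\delta^{-2}n^{d+2}\|\alpha\|^2\,I
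\end{align*}
for all $n>0$, all finite $Y\subset\T^d$ with $n\sep Y\ge\tilde q$, and all positive weights. The \textit{registration limit} $q_d$ is the infimum of these $\tilde q$.
\end{definition}

The proof of \cite[Prop.\,2.4]{Ho} gives $q_d\le j_{d/2,1}/\pi$. This bound is about $2.42$ for $d=8$ and $5.32$ for $d=24$. To state our estimate, let $\Lip(v)$ be the Lipschitz constant of the map $t\mapsto v_t$ on $Y$ with respect to the distance on the torus.

\begin{proposition}[Information on a deformation]\label{prop:lower}
Let $d\in\{8,24\}$ and $\tau>0$. There are constants $c,C>0$, depending only on $d$ and $\tau$, with the following property. If $n\sep Y\ge(1+\tau)\gamma_d$ and the weights are positive, then every $v\colon Y\to\R^d$ satisfies
\begin{align*}
 \delta^2Q_\mu(v)\ge c\,n^{d+2}\sum_{t\in Y}\alpha_t^2\|v_t\|^2-C\,n^d\Lip(v)^2\sum_{t\in Y}\alpha_t^2.
\end{align*}
\end{proposition}
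\begin{proof}
See Subsection~\ref{sub:adm}.
\end{proof}

\begin{thm}[Exact registration limit]\label{thm:main}
We have $q_8=2$ and $q_{24}=4$. More precisely, let $d\in\{8,24\}$.
\begin{enumerate}
\item[(i)] Registration with positive weights is well-conditioned for every $\tilde q>\gamma_d$.
\item[(ii)] For every $\tilde q<\gamma_d$, there are arbitrarily large integers $n$ and measures $\mu$ with unit weights such that $n\sep Y\ge\tilde q$ and $J(\mu)=0$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) is Proposition~\ref{prop:lower} for constant $v$.

In the standard coordinates of \cite[Ch.\,4]{CS}, the lattice $\Lambda_d$ contains $\varrho\Z^d$, where $\varrho=2$ for $d=8$ and $\varrho=\sqrt8$ for $d=24$. For a positive integer $M$, put unit weights on $Y=(\varrho M)^{-1}\Lambda_d/\Z^d$. Then $\sep Y=\sqrt{\gamma_d}/(\varrho M)$, and $\hat\mu$ vanishes outside $\varrho M\Lambda_d$. Let $n$ be the largest integer strictly below $\varrho M\sqrt{\gamma_d}$. Then $J(\mu)=0$, and $n\sep Y\to\gamma_d$ as $M\to\infty$. This proves (ii).
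\end{proof}

The same transition point applies to many motions which are not rigid. The negative term in Proposition~\ref{prop:lower} is absorbed by the positive one if $\Lip(v)/n$ is small compared with the weighted root mean square of $v$. Moreover, nonnegative factors can be moved from $v_t$ into $\alpha_t$ in \eqref{eq:Q}. So the sources may also move by arbitrary individual amounts, as long as their directions lie in a sufficiently narrow cone.

\subsection{Extremal patterns and transference}\label{sub:trans}

At the critical value, we have a statement which needs no separation and in which space and frequency play the same role.

\begin{thm}[Short differences and low frequencies span]\label{thm:span}
Let $d\in\{8,24\}$, let $\Gamma\subset\R^d$ be a lattice, and let $\mu$ have positive weights on a finite nonempty set $Y\subset\R^d/\Gamma$. Put
\begin{align*}
 X=Y+\Gamma\qquad\text{and}\qquad S=\{k\in\Gamma^*:\hat\mu(k)\ne0\}.
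\end{align*}
Then the vectors in $(X-X)\cup S$ of length strictly less than $\sqrt{\gamma_d}$ span $\R^d$, unless $X$ is congruent to $\Lambda_d$ and all weights are equal.
\end{thm}
\begin{proof}
See Subsection~\ref{sub:adm}.
\end{proof}

Suppose that $X$ is $q$-separated and that we observe the frequencies with $\|k\|<\gamma_d/q$. After rescaling, the theorem says that the Fisher information matrix of registration is invertible for every positive periodic pattern except a uniformly weighted copy of $\Lambda_d$ with minimal distance $q$.

For one source per period, this is a classical question in the geometry of numbers. Mahler \cite{Mahler} showed that the products $\lambda_j(\Gamma)\lambda_{d+1-j}(\Gamma^*)$ are bounded in terms of $d$. Banaszczyk \cite{Ban} proved the bound $d$, which has the optimal order.

\begin{corollary}[Sharp transference]\label{cor:transference}
Let $d\in\{8,24\}$. For every lattice $\Gamma\subset\R^d$ and every $j=1,\dots,d$,
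\begin{align*}
 \lambda_j(\Gamma)\,\lambda_{d+1-j}(\Gamma^*)\le\gamma_d.
\end{align*}
Equality holds for some $j$ if and only if $\Gamma$ is similar to $\Lambda_d$.
\end{corollary}
\begin{proof}
Assume that the product is at least $\gamma_d$. Rescale $\Gamma$ such that both factors are at least $\sqrt{\gamma_d}$. The shorter vectors of $\Gamma\cup\Gamma^*$ then span a space of dimension at most $(j-1)+(d-j)=d-1$. Theorem~\ref{thm:span} with $Y=\{0\}$ shows that $\Gamma$ is isometric to $\Lambda_d$. For this lattice, all products equal $\gamma_d$.
\end{proof}

The numbers $\gamma_8$ and $\gamma_{24}$ are the Hermite constants, see \cite{CS,CK}. Hence Minkowski's second theorem bounds the geometric mean of the $d$ products by $\gamma_d$. The corollary bounds each single product by the Hermite constant, and this is false already for $d=3$.\footnote{The lattice generated by $(0,0,1)$, $(\frac{\sqrt3}2,0,\frac12)$ and $(0,\frac{\sqrt3}2,\frac12)$ has $\lambda_1(\Gamma)\lambda_3(\Gamma^*)=\sqrt{5/3}>2^{1/3}$.}

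\subsection{Admissible functions}\label{sub:adm}

In \cite{Ho}, Poisson's summation formula is applied to the Hessian of a compactly supported function. We use a matrix-valued function which is neither a Hessian nor compactly supported.

\begin{definition}[Admissible matrix-valued function]\label{def:adm}
Let $a,b\colon[0,\infty)\to\R$ be smooth. A Schwartz function of the form
\begin{align*}
 \Psi(x)=a(\|x\|^2)\,I+b(\|x\|^2)\,xx^\top,\qquad x\in\R^d,
\end{align*}
is \textit{admissible} with parameter $\gamma>0$ if
\begin{enumerate}
\item[(i)] $\hat\Psi=-\Psi$,
\item[(ii)] $a\ge0$ on $[0,\infty)$ and $b\ge0$ on $[\gamma,\infty)$,
\item[(iii)] $\tr\Psi(x)>0$ for all sufficiently small $x\ne0$.
\end{enumerate}
\end{definition}

By (ii), the matrix $\Psi(x)$ is positive semidefinite for $\|x\|^2\ge\gamma$. Inside this ball, its only possible negative eigenvalue belongs to the eigenvector $x$. This matches \eqref{eq:Q}, where the frequency $k$ only measures displacements along $k$.

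\begin{proposition}[Existence]\label{prop:exist}
For $d\in\{8,24\}$, there is an admissible function with parameter $\gamma_d$ such that the positive zeros of $a$ are exactly $\gamma_d,\gamma_d+2,\gamma_d+4,\dots$.
\end{proposition}
\begin{proof}
See Subsection~\ref{sub:proof}.
\end{proof}

In the next two proofs, $\Psi$ is this function and $r=\sqrt{\gamma_d}$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose $0<\varepsilon\le\tau r$ such that $\tr\Psi(x)>0$ for $0<\|x\|\le\varepsilon$. Let $\phi$ be the convolution square of a smooth radial probability density supported in the ball of radius $\varepsilon/2$. Then $0\le\hat\phi\le1$. The Schwartz function $K=\Psi*\phi$ has Fourier transform $\hat K=-\hat\phi\,\Psi$. By Definition~\ref{def:adm} and radial symmetry,
\begin{align}\label{eq:K}
 K(0)=c_1I,\qquad K(x)\succeq0\ \text{ for }\|x\|\ge(1+\tau)r,\qquad \hat K(\xi)\preceq B\,\mathbf 1_{\|\xi\|<r}\,\xi\xi^\top,
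\end{align}
where $c_1=\frac1d\int\phi\tr\Psi>0$ and $B=1+\max_{[0,\gamma_d]}|b|$.

Put $\sigma=n/r$ and $w(k)=\sum_{t\in Y}\alpha_tv_t\e^{-2\pi\ii k\cdot t}$. The last property in \eqref{eq:K} and Poisson's summation formula give
\begin{align*}
 \frac{B}{\sigma^2}\sum_{k\in\mathcal I}|k^\top w(k)|^2
 &\ge\sum_{k\in\Z^d}w(k)^*\hat K(k/\sigma)\,w(k)\\
 &=\sigma^d\sum_{t,t'\in Y}\sum_{\ell\in\Z^d}\alpha_t\alpha_{t'}\,v_t^\top K\big(\sigma(t-t'+\ell)\big)\,v_{t'}.
\end{align*}
The terms with $t=t'$ and $\ell=0$ contribute $c_1\sigma^d\sum_t\alpha_t^2\|v_t\|^2$. In every other term, $x=\sigma(t-t'+\ell)$ has length at least $(1+\tau)r$. Hence $K(x)\succeq0$, and polarisation yields
\begin{align*}
 v_t^\top K(x)v_{t'}\ge-\tfrac14(v_t-v_{t'})^\top K(x)(v_t-v_{t'})\ge-\frac{\Lip(v)^2}{4\sigma^2}\,\|x\|^2\|K(x)\|.
\end{align*}
If either $t$ or $t'$ is fixed, the points $x$ form an $r$-separated set. Since $K$ decays rapidly, the sum of $\|x\|^2\|K(x)\|$ over any such set is bounded by a constant $C_1$. Using $0<\alpha_t\alpha_{t'}\le\frac12(\alpha_t^2+\alpha_{t'}^2)$, we arrive at
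\begin{align*}
 \frac{B\,\delta^2}{8\pi^2\sigma^2}\,Q_\mu(v)\ge c_1\sigma^d\sum_{t\in Y}\alpha_t^2\|v_t\|^2-\frac{C_1}4\,\sigma^{d-2}\Lip(v)^2\sum_{t\in Y}\alpha_t^2,
\end{align*}
which is the assertion.
\end{proof}

The next proof ends with an argument modelled on the uniqueness proof for periodic packings by Cohn and Elkies \cite{CE}, see also \cite{CCV}.

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Assume that a unit vector $u$ is orthogonal to all elements of $(X-X)\cup S$ which are shorter than $r$. Put $\Psi_u=u^\top\Psi u$. For every $x\in(X-X)\cup S$, either $u\cdot x=0$ or $b(\|x\|^2)\ge0$. Therefore
\begin{align*}
 \Psi_u(x)=a(\|x\|^2)+b(\|x\|^2)(u\cdot x)^2\ge a(\|x\|^2)\ge0.
\end{align*}
Since $\hat\Psi_u=-\Psi_u$, Poisson's summation formula reads
\begin{align*}
 \sum_{t,t'\in Y}\sum_{\ell\in\Gamma}\alpha_t\alpha_{t'}\Psi_u(t-t'+\ell)+\frac1{\operatorname{vol}(\R^d/\Gamma)}\sum_{k\in S}|\hat\mu(k)|^2\Psi_u(k)=0.
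\end{align*}
All terms are nonnegative and hence vanish. By the description of the zeros of $a$,
\begin{align}\label{eq:norms}
 \|x\|^2\in\{0,\gamma_d,\gamma_d+2,\dots\}\qquad\text{for all }x\in(X-X)\cup S.
\end{align}

Translate $\mu$ such that $0\in X$. By \eqref{eq:norms}, the elements of $X$ have even squared lengths and integer inner products. So they generate an even lattice $\Sigma\supset\Gamma$. The function $\hat\mu$ is $\Sigma^*$-periodic and $\hat\mu(0)>0$. Thus $S$ is a union of cosets of $\Sigma^*$ and contains $\Sigma^*$. By \eqref{eq:norms}, the lattice $\Sigma^*$ is even and $\lambda_1(\Sigma^*)^2\ge\gamma_d$. An even lattice is contained in its dual, so $\Sigma=\Sigma^*$, and $\Sigma$ is isometric to $\Lambda_d$.

Finally, let $k\in S$. Then $\|k+x\|^2$ is even for all $x\in\Sigma$, which forces $k\cdot x\in\Z$. Hence $S=\Sigma^*$ and $\hat\mu=\hat\mu(0)\mathbf 1_{\Sigma^*}$. This means that $\mu$ is uniform on $\Sigma/\Gamma$.
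\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{sub:proof}

We use the integral transform of Viazovska \cite{Via}. The following lemma is \cite[Prop.\,2.6]{CG} with weaker hypotheses, which allow for logarithmic terms as in \cite{CKMRV2,FGH}. We include the known argument for completeness.

\begin{lemma}[Eigenfunctions from modular forms]\label{lem:transform}
Let $N$ be a positive multiple of $4$, let $\gamma>0$, and let $\psi$ be holomorphic on the upper half-plane. Put $\chi(z)=z^{N/2-2}\psi(-1/z)$ and assume
\begin{align}\label{eq:functional}
 \chi(z+1)=-\chi(z),\qquad \psi(z+1)+\psi(z-1)=2\psi(z)-2\chi(z).
\end{align}
Assume also that $\chi(z)=O(\e^{-\pi\operatorname{Im}z})$ and $\psi(z)=O(\e^{\pi\gamma\operatorname{Im}z})$ as $\operatorname{Im}z\to\infty$ with $|\operatorname{Re}z|\le1$. Then
\begin{align*}
 \mathcal T\psi(s):=\sin^2\Big(\frac{\pi s}2\Big)\int_0^\infty\psi(\ii y)\,\e^{-\pi sy}\diff y,\qquad s>\gamma,
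\end{align*}
extends holomorphically to $\operatorname{Re}s>-1$. This function and all its derivatives decay rapidly as $s\to+\infty$. On $\R^N$, the function $\mathcal T\psi(\|x\|^2)$ is a Fourier eigenfunction with eigenvalue $(-1)^{1+N/4}$.
\end{lemma}
\begin{proof}
Put $\nu=N/2-2$. As $\nu$ is even, $\psi(z)=z^\nu\chi(-1/z)$. Hence $\psi(z)=O(\e^{-c/\operatorname{Im}z})$ with some $c>0$ when $z\to0$ in a sector around the imaginary axis. For $s>\gamma$, we expand the sine, shift contours and use \eqref{eq:functional} to obtain
\begin{align*}
 \frac4\ii\,\mathcal T\psi(s)={}&\int_1^\ii\psi(z-1)\e^{\pi\ii sz}\diff z+\int_{-1}^\ii\psi(z+1)\e^{\pi\ii sz}\diff z\\
 &-2\int_0^\ii\psi(z)\e^{\pi\ii sz}\diff z-2\int_\ii^{\ii\infty}\chi(z)\e^{\pi\ii sz}\diff z.
\end{align*}
The first two paths follow the unit circle, and the other two follow the imaginary axis. The decay of the integrands at $\pm1$, $0$ and $\ii\infty$ gives the continuation and the rapid decay. It also allows us to take the Fourier transform under the integrals.

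The transform of $\e^{\pi\ii z\|x\|^2}$ is $(-1)^{N/4}z^{-N/2}\e^{\pi\ii(-1/z)\|x\|^2}$. We substitute $z\mapsto-1/z$. Apart from the factor $(-1)^{N/4}$, each of the last two integrals turns into the negative of the other. The same holds for the first two, because
\begin{align*}
 z^\nu\psi\Big({-\frac1z}\mp1\Big)=(z\pm1)^\nu\chi\Big({\pm1}-\frac1{z\pm1}\Big)=-\psi(z\pm1).
\end{align*}
This gives the stated eigenvalue.
\end{proof}

Next we collect classical identities, see \cite{BB,Zagier}. Let $p=\e^{\pi\ii z}$ and $D=\frac1{2\pi\ii}\frac{\mathrm d}{\mathrm dz}=\frac p2\frac{\mathrm d}{\mathrm dp}$. The functions
\begin{align*}
 U=\Big(\sum_{j\in\Z}p^{j^2}\Big)^4,\qquad V=\Big(\sum_{j\in\Z}p^{(j+1/2)^2}\Big)^4,\qquad W=\Big(\sum_{j\in\Z}(-1)^jp^{j^2}\Big)^4
\end{align*}
satisfy $U=V+W$ and
\begin{align}\label{eq:laws}
 (U,V,W)(z\pm1)=(W,-V,U)(z),\qquad (U,V,W)(-1/z)=-z^2\,(U,W,V)(z).
\end{align}
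We denote the modular lambda function by $m$ and use the products
\begin{gather*}
 m:=\frac VU=16p\prod_{j\ge1}\Big(\frac{1+p^{2j}}{1+p^{2j-1}}\Big)^8,\qquad
 \Delta:=\frac{(UVW)^2}{256}=p^2\prod_{j\ge1}(1-p^{2j})^{24},\\
 H:=\frac{256(1-m)}{m^2}=p^{-2}\prod_{j\ge1}(1+p^{2j})^{-24}.
\end{gather*}
Their logarithmic derivatives are
\begin{align}\label{eq:derivatives}
 \frac{Dm}m=\frac W2=\frac{(1-m)U}2,\qquad \frac{D\Delta}\Delta=E_2=1-24\sum_{j\ge1}\frac{jp^{2j}}{1-p^{2j}},\qquad F:=-\frac{DH}H=\frac{(2-m)U}2.
\end{align}
On the axis $z=\ii y$, the functions $U,V,W,\Delta$ are positive, and $m$ decreases from $1$ to $0$ with $m(\ii)=\frac12$. There, the product for $H$ gives
\begin{align}\label{eq:FE}
 F-E_2=48\sum_{j\ge1}\frac{jp^{2j}}{1-p^{4j}}\ge48p^2>0.
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Write $\gamma=\gamma_d$ and define $\psi=Z/\Delta$, where
\begin{align*}
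 Z=\begin{cases}(U+V)W^3,&d=8,\\ 256\,\zeta(m),&d=24,\end{cases}
 \qquad \zeta(m)=\frac1{m^2}-\frac1m+2\log m+m-m^2.
\end{align*}
We take the branches of $\log m(z)$ and $\log(1-m(z))$ which are real on the imaginary axis. With $P(m)=2+3m+2m^2$, we have
\begin{align}\label{eq:zeta}
 \zeta(1)=0,\qquad \zeta'(m)=-\frac{(1-m)^2P(m)}{m^3}.
\end{align}
In particular, $\psi(\ii y)>0$ for all $y>0$ in both dimensions.

\medskip\noindent\textit{Step 1: Lemma~\ref{lem:transform} applies to $\psi$ with $N=d+4$.}
The bound $\psi=O(|p|^{-\gamma})$ follows from the product expansions.

For $d=8$, the laws \eqref{eq:laws} give $\chi=(U+W)V^3/\Delta$. This is $O(|p|)$ and changes sign under $z\mapsto z+1$. The second equation in \eqref{eq:functional} becomes
\begin{align*}
 (W-V)U^3+(U+W)V^3=(U+V)W^3,
\end{align*}
which follows from $U=V+W$.

For $d=24$, we have $m(-1/z)=1-m$ and $m(z\pm1)=m/(m-1)$. Hence $\chi=256\,\zeta(1-m)/\Delta$. This is $O(|p|)$, since $\zeta$ has a triple zero at $1$. It changes sign under $z\mapsto z+1$, since $1-m$ is replaced by its reciprocal and $\log(1-m)$ by its negative. The rational part of $\zeta$ is $R(m)=f(m)-f(1/m)$ with $f(m)=m(1-m)$. From $f(m)=f(1-m)$ we get
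\begin{align*}
 R\Big(\frac m{m-1}\Big)=f\Big(\frac1{1-m}\Big)-f\Big(\frac1m\Big)=R(m)-R(1-m).
\end{align*}
Finally,
\begin{align*}
 \log m(z+1)+\log m(z-1)=2\log m(z)-2\log(1-m(z)),
\end{align*}
because both sides have the same exponential and their difference tends to zero at $\ii\infty$. This proves \eqref{eq:functional}.

\medskip\noindent\textit{Step 2: Definition of $\Psi$ and property (i).}
Let $\partial\psi=D\psi+\frac d{24}E_2\psi$ be the Serre derivative in weight $-d/2$. It commutes with integer translations, and the transformation law of $E_2$ gives $z^{d/2-2}(\partial\psi)(-1/z)=\partial\chi(z)$. The growth conditions are preserved as well. So Lemma~\ref{lem:transform} applies to $\partial\psi$ with $N=d$. Put $\kappa=12\gamma/d$, which equals $3$ for $d=8$ and $2$ for $d=24$, and let\footnote{Up to constant factors, $g$ is the $(-1)$-eigenfunction of \cite{Via} or \cite{CKMRV}. For $d=8$, the function $h$ is the one of \cite{CG}. For $d=24$, it is of the type studied in \cite{FGH,Lee}.}
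\begin{align*}
 g=-\kappa\,\mathcal T(\partial\psi),\qquad h=\mathcal T\psi.
\end{align*}
Both are real on $[0,\infty)$. The function $g(\|x\|^2)$ has eigenvalue $-1$ on $\R^d$, and $h(\|x\|^2)$ has eigenvalue $+1$ on $\R^{d+4}$. We define the Schwartz function
\begin{align*}
 \Psi(x)=g(\|x\|^2)\,I+\frac{d(\kappa-1)}2\,h(\|x\|^2)\Big(xx^\top-\frac{\|x\|^2}dI\Big).
\end{align*}
The entries of the last factor are homogeneous harmonic polynomials of degree two. By Bochner's relation \cite[Ch.\,IV, Thm.\,3.10]{SW}, the Fourier transform of such a polynomial times a radial function is $(-\ii)^2$ times the same polynomial times the radial transform in dimension $d+4$. Therefore $\hat\Psi=-\Psi$.

In the notation of Definition~\ref{def:adm}, we have
\begin{align*}
 a(s)=g(s)-\frac{\kappa-1}2\,s\,h(s),\qquad b(s)=\frac{d(\kappa-1)}2\,h(s).
\end{align*}
Since $\psi(\ii y)>0$, we get $b\ge0$ on $[\gamma,\infty)$. On the imaginary axis, $D=-\frac1{2\pi}\frac{\mathrm d}{\mathrm dy}$. Integration by parts thus shows that replacing $\psi$ by $D\psi$ multiplies the integral in $\mathcal T\psi(s)$ by $-s/2$. For $s>\gamma$, this gives
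\begin{align}\label{eq:a}
 a(s)=\sin^2\Big(\frac{\pi s}2\Big)\int_0^\infty\varphi(\ii y)\,\e^{-\pi sy}\diff y,\qquad \varphi:=-D\psi-\frac\gamma2E_2\psi.
\end{align}

\medskip\noindent\textit{Step 3: Expansions and property (iii).}
For $d=8$, we have $Z=1-288p^2+O(p^3)$. Hence
\begin{align}\label{eq:exp8}
 -\partial\psi=\tfrac23p^{-2}+96+O(p),\qquad \varphi=-\frac{DZ}\Delta=288+O(p).
\end{align}
For $d=24$, the products give
\begin{align}\label{eq:Z}
 Z=H+512\log m+256m(1-m)=p^{-2}+512\log(16p)-24-91884p^2+O(p^3).
\end{align}
Moreover, $1/\Delta=p^{-2}+24+324p^2+O(p^4)$ and $E_2/\Delta=p^{-2}-324p^2+O(p^4)$. On the imaginary axis, we obtain
\begin{align}\label{eq:exp24}
\begin{split}
 -\partial\psi&=-\frac{DZ}\Delta=p^{-4}-232p^{-2}+86064+O(p),\\
 \varphi&=-\frac{DZ+E_2Z}\Delta=L\,p^{-2}+178272+O(p),
\end{split}
\end{align}
where
\begin{align*}
 L:=-512\log(16p)-208=512\pi(y-y_0),\qquad y_0:=\frac{2048\log2+208}{512\pi}=1.01\ldots.
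\end{align*}
Let $c_0\in\{96,86064\}$ be the constant term of $-\partial\psi$. The Laplace integral of $-\partial\psi$ continues meromorphically with principal part $c_0/(\pi s)$ at $s=0$. Thus $g(s)=\frac14\kappa\pi c_0s+O(s^2)$. Since $\tr\Psi(x)=d\,g(\|x\|^2)$, property (iii) follows.

\medskip\noindent\textit{Step 4: $\varphi(\ii y)>0$ for all $y>0$.}
For $d=8$, we take the logarithmic derivative of
\begin{align*}
 Z^3=256^2\,\Delta^2\,\frac{(1+m)^3(1-m)^5}{m^4}.
\end{align*}
By \eqref{eq:derivatives} and \eqref{eq:FE},
\begin{align*}
 \frac{3\varphi}\psi=-\frac{3DZ}Z=U\,\frac{2+m+2m^2}{1+m}-2E_2=2(F-E_2)+\frac{3m^2U}{1+m}>0.
\end{align*}
By \eqref{eq:exp8}, the integral in \eqref{eq:a} converges for $\operatorname{Re}s>0$. So \eqref{eq:a} holds for all $s>0$ by analytic continuation. Hence $a\ge0$, and its positive zeros are $2,4,6,\dots$. This completes the proof for $d=8$.

For $d=24$, equations \eqref{eq:derivatives} and \eqref{eq:zeta} give $-DZ=256\,F\,\omega(m)$ with
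\begin{align*}
 \omega(m)=\frac{(1-m)^3P(m)}{m^2(2-m)}.
\end{align*}
For $0<m<1$, we have $\frac{1-m}{2-m}<\frac12$ and $0<P'/P\le\frac32$. Therefore
\begin{align*}
 \frac{\omega'(m)}{\zeta'(m)}=1+\frac m{2-m}\Big(2-\frac{1-m}{2-m}-(1-m)\frac{P'(m)}{P(m)}\Big)>1.
\end{align*}
As $\zeta'<0$ and $\omega(1)=\zeta(1)=0$, it follows that $\omega>\zeta>0$ on $(0,1)$. Together with \eqref{eq:FE}, this yields
\begin{align*}
 \Delta\varphi=256\big(F(\omega-\zeta)+(F-E_2)\zeta\big)>0.
\end{align*}

\medskip\noindent\textit{Step 5: Small arguments for $d=24$.}
Here the integral in \eqref{eq:a} diverges for $s\le2$. As in \cite{CKMRV}, we subtract the growing term. We claim that
\begin{align}\label{eq:claim}
 \varphi(\ii y)\ge L\,p^{-2}\qquad\text{for }y\ge y_0.
\end{align}
Let $y\ge y_0$. Then $p<0.044$, $p^2<0.002$ and $m\le\frac12$. The series for $E_2$ and the products for $H$ and $m$ give
\begin{gather}
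 E_2\ge1-24p^2-74p^4\ge1-25p^2\ge0.95,\label{eq:E2}\\
 p^2H\ge1-\frac{24p^2}{1-p^2}\ge1-25p^2,\qquad m\ge\frac{16p}{(1+p)^8}\ge10p.\label{eq:Hm}
\end{gather}
The products also show $(UW)^3=H\Delta<1$. Hence $W^2=(1-m)UW\le1-m$, and so $W\le1-\frac m2$. By \eqref{eq:derivatives},
\begin{align*}
 \frac{\mathrm d}{\mathrm dm}\log\frac{16p}m=\frac1{mW}-\frac1m\ge\frac12.
\end{align*}
Since $16p/m\to1$ as $m\to0$, we get $\log\frac m{16p}\le-\frac m2$. From the first expression for $Z$ in \eqref{eq:Z}, we now deduce
\begin{align*}
 Z+L&=H+512\log\frac m{16p}+256m(1-m)-208\le H-208-256m^2,\\
 -DZ&=HF-W(256+128m-256m^2)\\
 &\ge HF-256+320m^2-128m^3\ge HF-256+256m^2.
\end{align*}
We combine these two bounds with \eqref{eq:FE}, \eqref{eq:E2} and \eqref{eq:Hm} and find
\begin{align*}
 \Delta\varphi-LE_2&=-DZ-E_2(Z+L)\\
 &\ge H(F-E_2)+E_2(208+256m^2)-256+256m^2\\
 &\ge(48+208)(1-25p^2)-256+499m^2\ \ge\ 43500\,p^2.
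\end{align*}
Furthermore, $\Delta p^{-2}\le(1-p^2)^{24}\le1-24p^2+276p^4\le E_2+350p^4$. Since $y\ge y_0>1$, we also have $0\le Lp^2\le512\pi y\,\e^{-2\pi y}<4$. Consequently,
\begin{align*}
 \Delta\,(\varphi-Lp^{-2})\ge43500\,p^2-350\,Lp^4\ge42100\,p^2>0,
\end{align*}
which proves \eqref{eq:claim}.

Integrating the term $Lp^{-2}=512\pi(y-y_0)\e^{2\pi y}$ over $[y_0,\infty)$, we can rewrite \eqref{eq:a} as
\begin{align*}
 a(s)=\sin^2\Big(\frac{\pi s}2\Big)\bigg(\frac{512\,\e^{-\pi(s-2)y_0}}{\pi(s-2)^2}+\int_0^{y_0}\varphi\,\e^{-\pi sy}\diff y+\int_{y_0}^\infty\big(\varphi-Lp^{-2}\big)\e^{-\pi sy}\diff y\bigg).
\end{align*}
By \eqref{eq:exp24}, the right-hand side is holomorphic for $\operatorname{Re}s>0$, with a removable singularity at $s=2$. So the identity holds for all $s>0$. The first term in the bracket is positive, and the other two are nonnegative by Step~4 and \eqref{eq:claim}. Hence $a\ge0$ and $a(2)=128\pi>0$, and the positive zeros of $a$ are exactly $4,6,8,\dots$. This completes the proof.
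\end{proof}

\begin{thebibliography}{99}
\bibitem{Ban} W.~Banaszczyk, ``New bounds in some transference theorems in the geometry of numbers,'' \textit{Math. Ann.}, vol.~296, pp.~625--635, 1993.
\bibitem{BB} J.~M. Borwein and P.~B. Borwein, \textit{Pi and the AGM}. Wiley, 1987.
\bibitem{CM} S.~Chen and A.~Moitra, ``Algorithmic foundations for the diffraction limit,'' in \textit{Proc. STOC}, 2021. arXiv:2004.07659.
\bibitem{CCV} A.~Cohen, H.~Cohn, and M.~Viazovska, ``The stealthiest particle configurations in 8 and 24 dimensions,'' arXiv:2609.03121, 2026.
\bibitem{CE} H.~Cohn and N.~Elkies, ``New upper bounds on sphere packings I,'' \textit{Ann. of Math.}, vol.~157, pp.~689--714, 2003.
\bibitem{CG} H.~Cohn and F.~Gon\c{c}alves, ``An optimal uncertainty principle in twelve dimensions via modular forms,'' \textit{Invent. Math.}, vol.~217, pp.~799--831, 2019.
\bibitem{CK} H.~Cohn and A.~Kumar, ``Optimality and uniqueness of the Leech lattice among lattices,'' \textit{Ann. of Math.}, vol.~170, pp.~1003--1050, 2009.
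\bibitem{CKMRV} H.~Cohn, A.~Kumar, S.~D. Miller, D.~Radchenko, and M.~Viazovska, ``The sphere packing problem in dimension 24,'' \textit{Ann. of Math.}, vol.~185, pp.~1017--1033, 2017.
\bibitem{CKMRV2} H.~Cohn, A.~Kumar, S.~D. Miller, D.~Radchenko, and M.~Viazovska, ``Universal optimality of the $E_8$ and Leech lattices and interpolation formulas,'' \textit{Ann. of Math.}, vol.~196, pp.~983--1082, 2022.
\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane, \textit{Sphere Packings, Lattices and Groups}, 3rd ed. Springer, 1999.
\bibitem{FGH} A.~S. Feigenbaum, P.~J. Grabner, and D.~P. Hardin, ``Eigenfunctions of the Fourier transform with specified zeros,'' \textit{Math. Proc. Cambridge Philos. Soc.}, vol.~171, pp.~329--367, 2021.
\bibitem{DM} M.~Ferreira Da Costa and U.~Mitra, ``On the stability of super-resolution and a Beurling--Selberg type extremal problem,'' in \textit{Proc. IEEE ISIT}, 2022.
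\bibitem{GDL} J.~Gabet, M.~Ferreira Da Costa, and K.~Lee, ``Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling--Selberg approximation,'' arXiv:2611.18900, 2026.
\bibitem{Ho} M.~Hockmann, ``Analysis of the sparse super resolution limit using the Cram\'er-Rao lower bound,'' \textit{IEEE Trans. Inf. Theory}, vol.~71, pp.~390--395, 2025. Numbering as in arXiv:2311.03178.
\bibitem{Kay} S.~M. Kay, \textit{Fundamentals of Statistical Signal Processing: Estimation Theory}. Prentice Hall, 1993.
\bibitem{Lee} S.~Lee, ``Positive quasimodular forms and the sign uncertainty principle,'' arXiv:2608.15415, 2026.
\bibitem{Mahler} K.~Mahler, ``Ein \"Ubertragungsprinzip f\"ur konvexe K\"orper,'' \textit{\v{C}asopis P\v{e}st. Mat. Fys.}, vol.~68, pp.~93--102, 1939.
\bibitem{Moitra} A.~Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \textit{Proc. STOC}, 2015. arXiv:1408.1681.
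\bibitem{RM} D.~Robinson and P.~Milanfar, ``Fundamental performance limits in image registration,'' \textit{IEEE Trans. Image Process.}, vol.~13, pp.~1185--1199, 2004.
\bibitem{SW} E.~M. Stein and G.~Weiss, \textit{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.
\bibitem{Via} M.~Viazovska, ``The sphere packing problem in dimension 8,'' \textit{Ann. of Math.}, vol.~185, pp.~991--1015, 2017.
\bibitem{Zagier} D.~Zagier, ``Elliptic modular forms and their applications,'' in \textit{The 1-2-3 of Modular Forms}. Springer, 2008, pp.~1--103.
\end{thebibliography}

\end{document}
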